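\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\title{Feasibility and a universal boundary law for Dikin--Langevin diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chok and Petzinna proved that the Langevin diffusion preconditioned by the logarithmic barrier of a compact polyhedron never reaches the boundary. We determine how close it comes, for every convex body and every steep barrier. We first prove feasibility under a condition on the size of the target density alone, which strictly weakens a gradient condition of Klartag. On a convex body, a barrier confines the diffusion for all such targets if and only if it is steep. We then show that, for bounded targets with boundary values, the rescaled path of the barrier gradient converges in law to a Poisson family of segments along the outer normals. The limit is explicit and does not depend on the barrier. We also find the exact almost sure upper and lower envelopes. For the logarithmic barrier, the smallest distances to the facets up to time $t$, multiplied by $t$, converge to independent exponential variables.
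\end{abstract}

\section{Introduction}
Many problems in sampling and optimization lead to a Boltzmann distribution restricted to an open convex set $\Omega\subset\R^d$,
\begin{equation}
 \pi(dx)=\rho(x)\,dx,\qquad\text{where}\qquad \rho(x)=\frac{e^{-f(x)}}{Z},\quad Z=\int_\Omega e^{-f(x)}\,dx<\infty .
\end{equation}
The basic example is the interior of a compact polyhedron
\begin{equation}\label{eq:poly}
 U=\{x: a_i\cdot x\le b_i,\ i=1,\dots,K\},\qquad a_i\ne0 .
\end{equation}
We assume throughout that $f\in C^2(\Omega)$. It need not be convex.

One way to respect the constraint is to precondition the Langevin equation by the inverse Hessian of a barrier $J$. For the logarithmic barrier of \eqref{eq:poly}, and $f$ of class $C^2$ near $U$, Chok and Petzinna \cite[Theorem 1]{CP} show that the resulting \emph{Dikin--Langevin diffusion} almost surely stays in the interior. Two questions remain. Which barriers and targets have this property? And how close to the boundary does a trajectory come? The second question matters in computation, because the Hessian that must be factorized blows up there.

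This paper first gives a feasibility criterion with no growth condition on $\nabla f$, and shows that on convex bodies its hypothesis on the barrier is necessary (Theorem~\ref{thm:feas}). We next prove the main result, a limit law for the extreme excursions that is the same for all steep barriers (Theorem~\ref{thm:law}). We then find the almost sure envelopes of these excursions (Theorem~\ref{thm:env}). In the setting of \cite{CP}, the statement that the distance to the boundary stays positive is thereby replaced by its exact asymptotics (Corollary~\ref{cor:poly}). All proofs are in the appendices.

\section{Background}
Let $J\in C^4(\Omega)$ have positive definite Hessian $H=\nabla^2J$, and put $C=H^{-1}$. We study
\begin{equation}\label{eq:sde}
 dX_t=-C(X_t)\nabla f(X_t)\,dt+\nabla\!\cdot C(X_t)\,dt+\sqrt{2C(X_t)}\,dW_t,\qquad 0\le t<T .
\end{equation}
The coefficients are locally Lipschitz. Hence there is a unique strong solution up to the time $T$ at which it has left every compact subset of $\Omega$. We write $\PP_x$ for its law when $X_0=x$, and we call
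\[
 Y_t=\nabla J(X_t)
\]
the \emph{dual process}. In this coordinate, \eqref{eq:sde} is the mirror Langevin diffusion \cite{ZPFP,AC}. When $\Omega$ is bounded, $J$ is called \emph{steep}, or of Legendre type, if $|\nabla J(x)|\to\infty$ as $x\to\partial\Omega$. A steep $J$ may itself be bounded.

\subsection{Non-explosion}
\textit{Slack estimates} are the method of \cite{CP}. For the logarithmic barrier, $\log(b_i-a_i\cdot X_t)$ has bounded drift and diffusion coefficients. This gives $T=\infty$, together with a lower bound on the distance to the boundary that is exponentially small in $t$.

\textit{Volume tests} apply when the Riemannian metric $H$ is complete, as it is for self-concordant barriers. On a complete weighted manifold of finite total measure, the diffusion is recurrent and does not explode; see \cite{Gri}. Many steep barriers, including the entropy, have incomplete metrics.

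\textit{Lyapunov functions} do not need completeness. The closest result we know is due to Klartag \cite[Proposition 4.1]{Kla}. In our notation, he uses the Bregman divergence from a point $z\in\Omega$,
\begin{equation}\label{eq:G}
 G_z(x)=J(z)-J(x)-\nabla J(x)\cdot(z-x).
\end{equation}
For smooth data with $\nabla J(\Omega)=\R^d$, this function has compact sublevel sets, and he proves $T=\infty$ provided that
\begin{equation}\label{eq:klartag}
 \inf_{x\in\Omega}\ (x-z)\cdot\nabla f(x)>-\infty .
\end{equation}
Capdeville, Kim and Pal \cite{CKP} use this criterion for the existence of the mirror Langevin diffusion. We borrow the function $G_z$ from Klartag's argument, but estimate its energy instead of its drift.

\subsection{Extremes of Diffusions}
\textit{In one dimension}, the running maximum of a recurrent diffusion is described by its scale function. Limit laws are given in \cite{Ber,Dav}, and an integral test in \cite{Mot}. For $d=1$ and constant $f$, the function $J'$ is a scale function, so the limit law below is classical in that case. Lower envelopes of iterated-logarithm type for independent maxima appear in \cite{RS}.

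\textit{In higher dimensions} there is no scale function. Kunz \cite{Kun} studies the maximal Euclidean norm of a stationary reversible diffusion through Dirichlet eigenvalues, under conditions that make rotationally symmetric test functions sharp. The principle that a rare exit is nearly exponential, with a rate given by a capacity, is standard in metastability \cite{Eck,BdH}. We prove the version of it that we need. The new ingredient is an asymptotically exact evaluation of the capacity for an arbitrary steep Hessian metric.

\section{Proposed Method}
Our analysis rests on one observation. Along a line with direction $e$, the quantity $e^\top He$ is the derivative of $e\cdot\nabla J$. Thus $e\cdot\nabla J$ acts as a scale function on that line, and integrals of $H$ can be evaluated with no pointwise information about $H$.

\subsection{Feasibility}
For $z\in\Omega$, measure the size of the target along the rays from $z$ by
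\begin{equation}\label{eq:Gamma}
 \Gamma_z(\rho)=\int_{\Sph}\ \sup_{r>0:\ z+r\theta\in\Omega} r^d\rho(z+r\theta)\ d\theta .
\end{equation}
If $\Omega$ is bounded, then $G_z$ has compact sublevel sets exactly when $J$ is steep (Lemma~\ref{lem:steep}).

\begin{theorem}\label{thm:feas}
Let $\Omega\subset\R^d$ be open and convex, and let $z\in\Omega$.
\begin{enumerate}
\item[(a)] If $G_z$ has compact sublevel sets and $\Gamma_z(\rho)<\infty$, then
\[
 \PP_x\bigl(X_t\in\Omega\text{ for all }t\ge0\bigr)=1\qquad\text{for every }x\in\Omega .
\]
Moreover, $\pi$ is invariant, and the law of $X_t$ converges to $\pi$ in total variation.
\item[(b)] If $\Omega$ is bounded and $J$ is not steep, then there is a smooth positive probability density $\rho$ with $\Gamma_z(\rho)<\infty$ for which $\PP_x(T<\infty)=1$ for every $x$.
\item[(c)] Suppose that $\Omega$ is bounded and that $\rho$ tends to infinity, however slowly, along a set of rays from $z$ of positive measure. Then there is a smooth steep $J$ for which $\PP_x(T<\infty)=1$ for every $x$.
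\end{enumerate}
\end{theorem}

Appendix~\ref{app:feas} contains the proof. Parts (a) and (b) characterize the steep barriers of a convex body. Part (a) covers every bounded density on such a body, and part (c) shows that boundedness cannot be replaced by any prescribed rate of growth at the boundary.

\begin{remark}
Condition \eqref{eq:klartag} implies $\Gamma_z(\rho)<\infty$. Indeed, if $(x-z)\cdot\nabla f\ge-A$ with $A\ge0$, then $r^{-A}\rho(z+r\theta)$ is nonincreasing in $r$. Therefore
\[
 r^d\rho(z+r\theta)\le(d+A)\int_0^r\rho(z+s\theta)s^{d-1}\,ds,\qquad\text{and}\qquad \Gamma_z(\rho)\le d+A .
\]
The converse fails. On the unit ball, take $f(x)=\sin\bigl(1/(1-|x|^2)\bigr)$, or take $\rho(x)\propto|x-p|^{-a}$ with $|p|=1$ and $0<a<d-1$. Both targets have $\Gamma_z(\rho)<\infty$, and both violate \eqref{eq:klartag} for every $z$.
\end{remark}

\subsection{Universal Boundary Law}
From now on $\Omega$ is bounded and $J$ is steep, so that $X_t$ is near $\partial\Omega$ exactly when $|Y_t|$ is large. Let $\sigma$ be the surface measure on $\partial\Omega$ (counting measure if $d=1$). The outer unit normal $n(p)$ is unique at $\sigma$-almost every $p$. We make the following assumption on the target.
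\begin{enumerate}
\item[(B)] The density $\rho$ is bounded. For $\sigma$-almost every $p\in\partial\Omega$ there is a number $\rho(p)$ such that $\rho(p+\varepsilon(x-p))\to\rho(p)$ as $\varepsilon\downarrow0$, for every $x\in\Omega$.
\end{enumerate}
This holds if $\rho$ extends continuously to $\overline\Omega$. It also holds for every convex $f$, by \cite[Theorem 7.5]{Roc}.

Let $\mathcal G$ be the set of continuous functions $g:\R^d\to[0,\infty)$ with $g(ry)=rg(y)$ for $r\ge0$. Let $\mathcal G_+$ consist of those that are positive away from the origin. For $g\in\mathcal G$, define
\begin{equation}\label{eq:kappa}
 M_t^g=\max_{0\le s\le t}g(Y_s),\qquad\text{and}\qquad \kappa(g)=\int_{\partial\Omega}g(n(p))\,\rho(p)\,\sigma(dp).
\end{equation}

\begin{theorem}\label{thm:law}
Let $\Omega$ be bounded, let $J$ be steep, assume (B), and let $X_0=x\in\Omega$.
\begin{enumerate}
\item[(a)] For every $g\in\mathcal G$ and $r>0$,
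\begin{equation}
 \lim_{t\to\infty}\PP_x\bigl(M_t^g\le rt\bigr)=\exp\bigl(-\kappa(g)/r\bigr).
\end{equation}
\item[(b)] Let $\{(p_k,r_k)\}$ be a Poisson process on $\partial\Omega\times(0,\infty)$ with intensity $\rho(p)\,\sigma(dp)\,r^{-2}dr$. Then, as $t\to\infty$,
\begin{equation}
 \frac1t\,\{Y_s:0\le s\le t\}\ \longrightarrow\ \Sigma:=\{0\}\cup\bigcup_k\,[0,\,r_k\,n(p_k)]
\end{equation}
in law, for the Hausdorff metric on compact subsets of $\R^d$.
\end{enumerate}
Neither limit depends on $J$.
\end{theorem}

Appendix~\ref{app:law} contains the proof. To see why the barrier disappears, think of $H/\rho$ as an electrical resistivity. Near a boundary point $p$, the gradient $\nabla J$ is almost parallel to $n(p)$. The level $g(\nabla J)=R$ is therefore reached when $n\cdot\nabla J\approx R/g(n)$. A thin normal tube of cross-section $d\sigma$ ending at this level has resistance about $R/(g(n)\rho(p)\,d\sigma)$, whatever $J$ is. These tubes, placed in parallel, have conductance $\kappa(g)/R$.

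\subsection{Almost Sure Envelopes}
A single trajectory fluctuates around the linear growth in Theorem~\ref{thm:law}. The next result gives the size of these fluctuations in both directions.

\begin{theorem}\label{thm:env}
In the setting of Theorem~\ref{thm:law}, suppose that $\int_{\partial\Omega}\rho\,d\sigma>0$.
\begin{enumerate}
\item[(a)] For every nondecreasing $\psi:[1,\infty)\to(0,\infty)$,
\[
 \PP_x\bigl(|Y_t|\ge\psi(t)\text{ for arbitrarily large }t\bigr)=
 \begin{cases}0,&\int_1^\infty dt/\psi(t)<\infty,\\[2pt] 1,&\int_1^\infty dt/\psi(t)=\infty.\end{cases}
\]
\item[(b)] For every $g\in\mathcal G_+$, almost surely,
\[
 \liminf_{t\to\infty}\ \frac{\log\log t}{t}\,M_t^g=\kappa(g).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:env} contains the proof. None of the three theorems requires self-concordance, a spectral gap, or smoothness of $\partial\Omega$.

\section{Applications}
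\subsection{Polyhedral Constraints}
Let $\Omega$ be the interior of \eqref{eq:poly}, and let $J(x)=-\sum_{i=1}^K\log(b_i-a_i\cdot x)$. Write $\delta_i(x)=(b_i-a_i\cdot x)/|a_i|$ for the distance to the $i$th hyperplane. Number the constraints so that the first $N$ define the distinct facets $F_1,\dots,F_N$ of $U$. Let $m_i$ be the number of constraints that define $F_i$, and set
\[
 \lambda_i=\frac1{m_i}\int_{F_i}\rho\,d\sigma .
\]

\begin{corollary}\label{cor:poly}
Suppose that $f$ extends continuously to $U$, and let $X_0\in\Omega$. Then $T=\infty$ almost surely, and the following hold.
\begin{enumerate}
\item[(a)] The variables $t\min_{s\le t}\delta_i(X_s)$, $i=1,\dots,N$, converge jointly in law to independent exponential variables with rates $\lambda_1,\dots,\lambda_N$.
\item[(b)] Let $\varepsilon:[1,\infty)\to(0,\infty)$ be nonincreasing. The event that $\dist(X_t,\partial U)\le\varepsilon(t)$ for arbitrarily large $t$ has probability $0$ if $\int_1^\infty\varepsilon(t)\,dt<\infty$, and probability $1$ otherwise.
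\item[(c)] Almost surely,
\[
 \limsup_{t\to\infty}\ \frac{t}{\log\log t}\,\min_{s\le t}\dist(X_s,\partial U)=\frac1{\lambda_1+\dots+\lambda_N}.
\]
\end{enumerate}
\end{corollary}

This contains \cite[Theorem 1]{CP}, and is proved in Appendix~\ref{app:poly}. For example, the distance to the boundary eventually stays above $1/(t\log^2t)$, but falls below $1/(t\log t)$ at arbitrarily large times. When no facet is repeated, the limit in (a) is the same as for $\lfloor t\rfloor$ independent samples from $\pi$.

\subsection{Unit Ball Constraint}
The first experiment in \cite{CP} uses a standard Gaussian truncated to the unit ball, which is not a polyhedron. For this target, put
\[
 \lambda=\int_{\Sph}\rho\,d\sigma=\frac{e^{-1/2}}{\int_0^1r^{d-1}e^{-r^2/2}\,dr},\qquad\text{and}\qquad \delta_t^*=\min_{s\le t}\,(1-|X_s|).
\]
For $J=-\log(1-|x|^2)$ we have $|\nabla J|\sim(1-|x|)^{-1}$ at the boundary. By Theorem~\ref{thm:law}, $t\delta_t^*$ is asymptotically exponential with rate $\lambda$. The steep function $J=-\sqrt{1-|x|^2}$ has an incomplete metric, and $|\nabla J|\sim(2(1-|x|))^{-1/2}$. For this choice, $t\sqrt{2\delta_t^*}$ has the same exponential limit. The closest approach thus changes from order $t^{-1}$ to order $t^{-2}$, while the dual law is unchanged.

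\section{Conclusion}
On a convex body, steepness is exactly the property of a barrier that keeps the diffusion feasible for all targets with $\Gamma_z(\rho)<\infty$. For bounded targets with boundary values, all steep barriers produce the same extreme excursions in the dual coordinate. Their law depends only on the distribution of the outer normal under $\rho\,d\sigma$.

The limit theorems hold for fixed $\Omega$, $J$ and $f$, and we give no rate of convergence. Parts (a) and (c) of Theorem~\ref{thm:feas} also stop short of characterizing the targets that are feasible for every steep barrier. Finally, if $\rho$ vanishes on $\partial\Omega$, Theorem~\ref{thm:law} says only that $M_t^g/t\to0$ in probability, and we have not identified the correct scale.

\appendix
\section{Capacity and Exit Times}\label{app:cap}
In this appendix $\Omega$ may be unbounded and $J$ need not be steep. The generator and the energy of \eqref{eq:sde} are
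\[
 Lu=\rho^{-1}\nabla\!\cdot(\rho\,C\nabla u),\qquad \En(u,v)=\int\nabla u^\top C\nabla v\,d\pi,\qquad \En(u)=\En(u,u).
\]
Call $D$ \emph{regular} if it is a connected open set with smooth boundary and compact closure in $\Omega$. On such a set $L$ is uniformly elliptic with $C^1$ coefficients. We use the solvability of the Dirichlet problem in $C^2$ up to the boundary, the interior Schauder estimates, and Harnack's inequality \cite[Chapters 6 and 8]{GT}.

The diffusion killed on leaving a regular set has a positive symmetric transition density with respect to $\pi$, and its semigroup satisfies the interior parabolic estimates \cite{Fri}. Let $D\uparrow\Omega$. It follows that, for $t>0$, the kernel $P_t(x,\cdot)=\PP_x(X_t\in\cdot\,,\,t<T)$ has a positive symmetric density with respect to $\pi$, and is continuous in $x$ for the total variation norm.

Fix any $o\in\Omega$. Let $B_j$ be the closed ball with center $o$ and radius $jr_*$, where $r_*>0$ is so small that $B_6\subset\Omega$. Write $B=B_1$. For an open set $O$ with $B\subset O\subset\Omega$, define
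\[
 \capa(O)=\inf\{\En(v):v\in C_c^1(O),\ v=1\text{ on }B\}.
\]
This is nonincreasing in $O$. If every compact subset of $\Omega$ lies in $O_k$ for all large $k$, we say that the $O_k$ \emph{exhaust} $\Omega$. In that case $\capa(O_k)\to\capa(\Omega)$.

\begin{lemma}\label{lem:pot}
There is a constant $A$ with the following property. Let $D\supset B_6$ be regular, with exit time $\tau$, and let $c=\capa(D)$. Then there is $u\in C^2(\overline D)$, equal to $0$ on $B$ and to $1$ on $\partial D$, such that $w=Lu$ is supported in $B_3$ and
\[
 0\le u(x)\le\PP_x(X\text{ leaves }D\text{ before hitting }B),\qquad \pi(w)=c,\qquad \|w\|_{C^1}+\max_{B_3}u\le Ac .
\]
For each compact $Q\subset\Omega$ there are a constant $A_Q$ and a compact $Q'\subset\Omega$ such that $\max_Qu\le A_Qc$ whenever $D\supset Q'$.
\end{lemma}

\begin{proof}
Let $h$ solve $Lh=0$ in $D\setminus B$, with $h=0$ on $B$ and $h=1$ outside $D$. Then $h(x)$ is the probability in the statement, and $\En(h)=c$ by Dirichlet's principle. If $\phi$ is Lipschitz, vanishes on $B$, and equals a constant $a$ outside $D$, then $\En(h,\phi-ah)=0$. Thus
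\begin{equation}\label{eq:flux}
 \En(h,\phi)=ac .
\end{equation}
In particular, $\En(h\wedge a)=\En(h,h\wedge a)=ac$ for $0<a\le1$.

The maximum $m$ of $h$ on $B_4$ is attained at some $x_0\in\partial B_4$. By Harnack's inequality, $h\ge a:=c_1m$ on the ball of radius $r_*$ about $x_0$. The function $h\wedge a$ equals $a$ on that ball and $0$ on $B$. The Poincar\'e inequality on $B_6$ then gives $\En(h\wedge a)\ge c_2a^2$. The constants $c_1,c_2>0$ do not depend on $D$, and we conclude that $m\le c/(c_1c_2)$. By the Schauder estimates, the $C^2$ norm of $h$ on $B_3\setminus B_2$ is also at most a constant times $c$.

Fix a smooth $\eta$ with values in $[0,1]$, equal to $0$ on $B_2$ and to $1$ outside $B_3$. Put $u=\eta h$. Then $w=hL\eta+2\nabla\eta^\top C\nabla h$ has the stated support and norm. Integration by parts and \eqref{eq:flux} give $\pi(w)=\En(h,\eta)=c$. For the last claim, take for $Q'$ a compact neighborhood of the convex hull of $Q\cup B_6$. Apply Harnack's inequality along the radial segments from $\partial B_4$ to the points of $Q\setminus B_4$.
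\end{proof}

By It\^o's formula, for $x\in D$,
\begin{equation}\label{eq:dynkin}
 \EE_xu(X_{t\wedge\tau})=u(x)+\EE_x\int_0^{t\wedge\tau}w(X_s)\,ds,\qquad\text{so that}\qquad \PP_x(\tau\le t)\le u(x)+Act .
\end{equation}
The next dichotomy is classical in substance \cite{Gri}. We include a proof for our level of regularity.

\begin{lemma}\label{lem:dich}
If $\capa(\Omega)>0$, then $\PP_x(T<\infty)=1$ for all $x$. If $\capa(\Omega)=0$, then $\PP_x(T=\infty)=1$ for all $x$. In the latter case $\pi$ is invariant, $P_t(x,\cdot)\to\pi$ in total variation locally uniformly in $x$, and $t^{-1}\int_0^t\phi(X_s)\,ds\to\pi(\phi)$ almost surely under every $\PP_x$, for each bounded measurable $\phi$.
\end{lemma}

\begin{proof}
Let $q(x)=\PP_x(T=\infty)$. Then $P_tq=q$. By symmetry, $\pi(q)=\pi(qP_t1)$, which tends to $\pi(q^2)$ as $t\to\infty$. Hence $q\in\{0,1\}$ almost everywhere. If $q=0$ almost everywhere, then $q=P_1q\equiv0$. Otherwise $q=P_1q>0$ everywhere, so $q=1$ almost everywhere. Then $q=P_t1$ for all $t>0$, and letting $t\downarrow0$ gives $q\equiv1$.

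Suppose that $q\equiv1$. Symmetry makes $\pi$ invariant. Doob's theorem states that a Markov kernel with mutually equivalent transition laws and an invariant probability converges to it in total variation from every point \cite{KS}. This applies to $P_1$. The distance from $P_t(x,\cdot)$ to $\pi$ is continuous in $x$ and nonincreasing in $t$, so the convergence is locally uniform by Dini's theorem. Birkhoff's theorem gives the convergence of time averages under $\PP_\pi$. It holds under each $\PP_x$ because $P_1(x,\cdot)\ll\pi$.

It remains to decide which case occurs. Take regular $D_k\uparrow\Omega$. If $\capa(\Omega)=0$, then \eqref{eq:dynkin} gives $q(o)=1$. Conversely, suppose that $q\equiv1$. The functions $w_k$ of Lemma~\ref{lem:pot} are bounded in $C^1$. A subsequence converges uniformly to some $w$, with $\pi(w)=\capa(\Omega)$. Passing to the limit in \eqref{eq:dynkin} gives $\EE_o\int_0^tw(X_s)\,ds\le1$ for all $t$. Dividing by $t$ and letting $t\to\infty$ yields $\capa(\Omega)=0$.
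\end{proof}

For the rest of this appendix assume $\capa(\Omega)=0$, and define
\[
 \Delta_t=\sup\Bigl\{\Bigl|\frac1t\int_0^t\phi(X_s)\,ds-\pi(\phi)\Bigr|:\ \operatorname{supp}\phi\subset B_3,\ \|\phi\|_{C^1}\le1\Bigr\}\le2 .
\]
By Lemma~\ref{lem:dich} and the Arzel\`a--Ascoli theorem, $\Delta_t\to0$ almost surely. Shifting time by $s$ gives
\[
 \EE_x\Delta_t\le2s/t+\EE_\pi\Delta_t+2\|P_s(x,\cdot)-\pi\|_{\rm TV}.
\]
Hence $\EE_x\Delta_t\to0$ locally uniformly in $x$.

Let $D$ be as in Lemma~\ref{lem:pot}, with $Ac\le1/2$. Put $\widetilde w=w/(1-u)$ on $B_3$, and $\widetilde w=0$ elsewhere. By It\^o's formula,
\begin{equation}\label{eq:mart}
 \mathcal N_t=\bigl(1-u(X_{t\wedge\tau})\bigr)\exp\Bigl(\int_0^{t\wedge\tau}\widetilde w(X_s)\,ds\Bigr)
\end{equation}
is a nonnegative local martingale. It is bounded on bounded time intervals, so it is a martingale. Since $|\widetilde w-w|\le2A^2c^2$,
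\begin{equation}\label{eq:exponent}
 \Bigl|\int_0^t\widetilde w(X_s)\,ds-ct\Bigr|\le ct\,\bigl(A\Delta_t+2A^2c\bigr).
\end{equation}

\begin{lemma}\label{lem:exp}
Assume $\capa(\Omega)=0$. Let regular sets $D_k$, with exit times $\tau_k$, exhaust $\Omega$. If $t_k\to\infty$ and $t_k\capa(D_k)\to\lambda\in[0,\infty)$, then $\PP_x(\tau_k>t_k)\to e^{-\lambda}$ locally uniformly in $x$.
\end{lemma}

\begin{proof}
The martingale \eqref{eq:mart} vanishes from the exit time onward, so
\[
 1-u_k(x)=\EE_x\Bigl[\bigl(1-u_k(X_{t_k})\bigr)\exp\Bigl(\int_0^{t_k}\widetilde w_k(X_s)\,ds\Bigr);\ \tau_k>t_k\Bigr].
\]
By \eqref{eq:exponent}, the exponent is uniformly bounded and tends to $\lambda$ in probability. By Lemma~\ref{lem:pot}, $u_k\to0$ locally uniformly. The law of $X_{t_k}$ tends to $\pi$ in total variation, so $\EE_x[u_k(X_{t_k});\tau_k>t_k]\to0$. All these limits are locally uniform in $x$. Hence $e^{\lambda}\PP_x(\tau_k>t_k)\to1$ locally uniformly.
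\end{proof}

\section{Proof of Theorem~\ref{thm:feas}}\label{app:feas}
Differentiating \eqref{eq:G} gives $\nabla G_z(x)=H(x)(x-z)$. Therefore, for $\theta\in\Sph$,
\begin{equation}\label{eq:Gray}
 G_z(z+r\theta)=\int_0^rs\,\theta^\top H(z+s\theta)\theta\,ds .
\end{equation}
We first record some standard convex analysis.

\begin{lemma}\label{lem:steep}
Let $\Omega$ be bounded and $z\in\Omega$. The following are equivalent:
(i) $G_z$ has compact sublevel sets;
(ii) $J$ is steep;
(iii) for every $\theta\in\Sph$, $\theta\cdot\nabla J(z+r\theta)\to\infty$ as $z+r\theta$ approaches $\partial\Omega$.

In this case $\nabla J:\Omega\to\R^d$ is a homeomorphism. Moreover, $\nabla J(x)/|\nabla J(x)|\to n(p)$ as $x\to p$, at every $p\in\partial\Omega$ with a unique outer normal.
\end{lemma}

\begin{proof}
By \eqref{eq:Gray}, $G_z(x)\le(x-z)\cdot(\nabla J(x)-\nabla J(z))$. Thus (i) implies (ii). Next, the gradient is monotone:
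\begin{equation}\label{eq:mono}
 (\nabla J(x)-\nabla J(x'))\cdot(x-x')\ge0 .
\end{equation}
Take $x'=z+a\nabla J(x)/|\nabla J(x)|$, with $a>0$ small and fixed. This gives $a|\nabla J(x)|\le(x-z)\cdot\nabla J(x)+O(1)$, so (ii) implies (iii). Under (iii), \eqref{eq:Gray} shows that $G_z$ increases to infinity along every ray. Continuity of $G_z$ and compactness of $\Sph$ then give (i).

Under (ii), the map $\nabla J$ is injective, open and proper. Its image is therefore open and closed, and so equals $\R^d$. Finally, divide \eqref{eq:mono} by $|\nabla J(x)|$ and let $x\to p$. Every limit point $\nu$ of $\nabla J/|\nabla J|$ satisfies $\nu\cdot(p-x')\ge0$ for all $x'\in\Omega$, so it is an outer normal at $p$.
\end{proof}

Lower bounds on the capacity come from the classical length--area argument. Let $\Omega$ be bounded, and let $\ell_O(\theta)$ be the first $r$ with $o+r\theta\notin O$. Define the resistance of a ray by
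\[
 \mathcal R_O(\theta)=\int_{r_*}^{\ell_O(\theta)}\frac{\theta^\top H(o+r\theta)\theta}{\rho(o+r\theta)\,r^{d-1}}\,dr .
\]
For every vector $\xi$ we have
\begin{equation}\label{eq:cs}
 |\xi\cdot\nabla v|^2\le(\xi^\top H\xi)\,(\nabla v^\top C\nabla v).
\end{equation}
A function $v$ admissible for $\capa(O)$ falls from $1$ to $0$ along each ray. By the Cauchy--Schwarz inequality, $\int\nabla v^\top C\nabla v\,\rho\,r^{d-1}dr\ge1/\mathcal R_O(\theta)$ on that ray. Integrating over $\theta$,
\begin{equation}\label{eq:ray}
 \capa(O)\ge\int_{\Sph}\frac{d\theta}{\mathcal R_O(\theta)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
Take $o=z=0$. By Lemma~\ref{lem:dich}, it suffices to show that $\capa(\Omega)=0$ in (a), and that $\capa(\Omega)>0$ in (b) and (c).

\textbf{Part 1}: We prove (a). Let $\chi$ be smooth on $[0,\infty)$, equal to $1$ near $0$, and supported in $[0,1)$. For large $R$, the function $v=\chi(G_z/R)$ is admissible for $\capa(\Omega)$. In polar coordinates, $\nabla G_z^\top C\nabla G_z=x^\top Hx=r\,\partial_rG_z$. Thus
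\[
 \En(v)=\frac1{R^2}\int_{\Sph}\int\chi'(G_z/R)^2\,\partial_rG_z\ r^d\rho\ dr\,d\theta\ \le\ \frac{\Gamma_z(\rho)}{R}\int_0^1\chi'(s)^2\,ds .
\]
Letting $R\to\infty$ gives $\capa(\Omega)=0$.

\textbf{Part 2}: We prove (b). By Lemma~\ref{lem:steep}, there is a ray, of direction $\theta$ and length $\ell$, with $\int_0^\ell\theta^\top H(r\theta)\theta\,dr<\infty$. If $d=1$, the uniform density works by \eqref{eq:ray}. For $d\ge2$ we add mass to a chain of thin tubes around this ray.

Choose $0<r_0<r_1<r_2<\cdots$, with $r_2<r_*/2$ and $r_k\uparrow\ell$, and a constant $A_0$, such that
\[
 \int_{r_k}^\ell\theta^\top H(r\theta)\theta\,dr<A_04^{-k}\qquad(k\ge1).
\]
Let $I_k=[r_k,r_{k+1}]$. Use the coordinates $\Phi(r,\alpha)=r(\theta+\alpha)$, with $r>0$ and $\alpha\in\theta^\perp$, in which $dx=r^{d-1}dr\,d\alpha$. By continuity we can choose $1\ge a_1>a_2>\cdots$, tending to $0$, with the following properties. Whenever $|\alpha|\le a_k$, the point $\Phi(r,\alpha)$ lies in $\Omega$ for all $r\in I_k\cup I_{k+1}$, and
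\begin{equation}\label{eq:tubes}
 \int_{I_k\cup I_{k+1}}(\theta+\alpha)^\top H(\Phi)(\theta+\alpha)\,dr\le A_04^{-k},\qquad
 a_k^2\ell^2\max_{r\in I_{k+1}}\|H(\Phi)\|\le4^{-k}|I_{k+1}| .
\end{equation}

Let $\phi$ be a smooth probability density supported in the unit ball of $\theta^\perp$. Put $\phi_s(\alpha)=s^{1-d}\phi(\alpha/s)$, and let $\overline\phi_k$ be the average of $\phi_s$ over $s\in[a_{k+1},a_k]$. Let $\chi_k$ be smooth with values in $[0,1]$, equal to $0$ for $r\le r_{k-1}$ and to $1$ for $r\ge r_k$. On $\Omega$, define
\[
 \widehat\rho(\Phi(r,\alpha))=1+\sum_{k\ge1}2^{-k}\chi_k(r)\bigl(\phi_{a_k}(\alpha)+\overline\phi_k(\alpha)\bigr),
\]
and $\widehat\rho=1$ where $x\cdot\theta\le0$. The sum is locally finite in $\Omega$, so $\widehat\rho$ is smooth. The supremum of the sum over $r$ has $d\alpha$-integral at most $2$, and spherical measure in these coordinates is at most $d\alpha$. Since $\Omega$ is bounded, $\widehat\rho$ is integrable and its normalization $\rho$ has $\Gamma_z(\rho)<\infty$.

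Let $v$ be admissible for $\capa(\Omega)$. By the definition of $\rho$, there is a constant $A_1$, independent of $k$ and $v$, such that
\begin{equation}\label{eq:tubeenergy}
 \int_{I_k\cup I_{k+1}}\int(\nabla v^\top C\nabla v)(\Phi)\,\bigl(\phi_{a_k}+\overline\phi_k\bigr)\,d\alpha\,dr\le A_12^k\En(v).
\end{equation}
Put $F(r,s)=\int v(\Phi(r,s\omega))\phi(\omega)\,d\omega$. Differentiate in $r$, and apply \eqref{eq:cs}, the first bound in \eqref{eq:tubes}, and \eqref{eq:tubeenergy}. This shows that the oscillation of $F(\cdot,a_k)$ on $I_k\cup I_{k+1}$ is at most $(A_0A_12^{-k}\En(v))^{1/2}$. Differentiating in $s$ instead gives, for $r\in I_{k+1}$,
\[
 |F(r,a_k)-F(r,a_{k+1})|\le a_k\ell\int\|H(\Phi)\|^{1/2}\,(\nabla v^\top C\nabla v)(\Phi)^{1/2}\ \overline\phi_k\,d\alpha .
\]
By the second bound in \eqref{eq:tubes} and by \eqref{eq:tubeenergy}, the average of the right side over $I_{k+1}$ is at most $(A_12^{-k}\En(v))^{1/2}$.

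Let $\overline v_k$ be the average of $F(\cdot,a_k)$ over $I_k$. The two estimates give $|\overline v_k-\overline v_{k+1}|\le A_22^{-k/2}\En(v)^{1/2}$, with $A_2$ independent of $k$ and $v$. Now $\overline v_1=1$ because $v=1$ on $B$, and $\overline v_k=0$ for large $k$ because $v$ has compact support. Summing over $k$ bounds $\En(v)$ below by a positive constant.

\textbf{Part 3}: We prove (c). Let $\|\cdot\|_\Omega$ be the Minkowski gauge of $\Omega$, and let $L_0$ be its Lipschitz constant. By Egorov's theorem, there are a set $\Theta\subset\Sph$ of positive measure and numbers $1/4>\varepsilon_k\downarrow0$ such that
\[
 \rho(r\theta)\ge2^k\qquad\text{whenever }\theta\in\Theta\text{ and }1-2\varepsilon_k\le\|r\theta\|_\Omega<1 .
\]
Let $J_k$ be the convolution of $(\|x\|_\Omega-1+\varepsilon_k)_+$ with an even mollifier of radius $\varepsilon_k/L_0$. It is smooth, convex and $L_0$-Lipschitz, and it vanishes where $\|x\|_\Omega\le1-2\varepsilon_k$. By Jensen's inequality, $J_k\ge(\|x\|_\Omega-1+\varepsilon_k)_+$. Set $J=|x|^2/2+\sum_kJ_k$. The sum is locally finite in $\Omega$.

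We have $x\cdot\nabla J_k(x)\ge J_k(x)-J_k(0)\ge0$ everywhere. If $1-\varepsilon_k/2\le\|x\|_\Omega<1$, convexity gives
\[
 2\varepsilon_k\,x\cdot\nabla J_k(x)\ge J_k(x)-J_k((1-2\varepsilon_k)x)\ge\varepsilon_k/2 .
\]
Hence $x\cdot\nabla J(x)\to\infty$ at the boundary, and $J$ is steep. On a ray with direction $\theta\in\Theta$, the function $\theta^\top\nabla^2J_k\theta$ has integral at most $L_0$ and vanishes unless $\rho\ge2^k$. Also, $\rho$ is bounded away from zero on that ray. Thus $\mathcal R_\Omega(\theta)<\infty$ on $\Theta$, and \eqref{eq:ray} gives $\capa(\Omega)>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}
\begin{proof}
Since $\rho$ and $\Omega$ are bounded, Part 1 of the preceding proof gives $\capa(\Omega)=0$. For $g\in\mathcal G_+$, let $O_R=\{x\in\Omega:g(\nabla J(x))<R\}$. The central step is to show that
\begin{equation}\label{eq:caplimit}
 \lim_{R\to\infty}R\,\capa(O_R)=\kappa(g).
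\end{equation}

\textbf{Part 1}: Let $\Psi$ be a continuous function with compact support in $\R^d\setminus\{0\}$, whose values are symmetric matrices. We claim that
\begin{equation}\label{eq:hess}
 \lim_{R\to\infty}\frac1R\int_\Omega\operatorname{tr}\bigl(\Psi(\nabla J/R)\,H\bigr)\,\rho\,dx
 =\int_{\partial\Omega}\rho\int_0^\infty n^\top\Psi(rn)\,n\ dr\,d\sigma .
\end{equation}
Finitely many matrices $ee^\top$, with $e\in\Sph$, span the symmetric matrices. We may therefore assume that $\Psi=\phi\,ee^\top$, with $\phi$ scalar.

Decompose $\Omega$ into chords parallel to $e$. Orthogonal projection onto $e^\perp$ sends $\sigma$-null sets to null sets. Hence, for almost every chord, both endpoints $p_\pm$ have a unique normal and satisfy (B). Since the chord meets the interior, $\pm e\cdot n(p_\pm)>0$. By Lemma~\ref{lem:steep}, applied at a point of the chord, $e\cdot\nabla J$ increases from $-\infty$ to $\infty$ along it. Its derivative is $e^\top He$. Let $x(s)$ be the point where $e\cdot\nabla J=s$. The chord contributes
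\[
 \int_{\R}\phi\bigl(\nabla J(x(Rs))/R\bigr)\,\rho(x(Rs))\,ds
\]
to the left side of \eqref{eq:hess}. The integrand is bounded and vanishes for $s$ outside a bounded interval, uniformly in $R$ and in the chord. For $\pm s>0$ we have $x(Rs)\to p_\pm$, and Lemma~\ref{lem:steep} gives
\[
 \frac{\nabla J(x(Rs))}{R}=s\,\frac{\nabla J(x(Rs))}{e\cdot\nabla J(x(Rs))}\ \longrightarrow\ \frac{|s|\,n(p_\pm)}{|e\cdot n(p_\pm)|}.
\]
The contribution of the chord therefore tends to
\[
 \sum_\pm|e\cdot n(p_\pm)|\,\rho(p_\pm)\int_0^\infty\phi(r\,n(p_\pm))\,dr .
\]
Integrate over $e^\perp$, using dominated convergence. The projection from $\partial\Omega$ to $e^\perp$ has Jacobian $|e\cdot n|$. Every boundary point with a unique normal and $e\cdot n\ne0$ is an endpoint of exactly one chord. The area formula now gives \eqref{eq:hess}.

\textbf{Part 2}: We prove the upper bound in \eqref{eq:caplimit}. Let $\widetilde g\in\mathcal G_+$ be smooth away from $0$, with $\widetilde g\ge g$. Let $\chi$ be smooth on $[0,\infty)$, equal to $1$ near $0$, and supported in $[0,1)$. For large $R$, the function $v=\chi(\widetilde g(\nabla J)/R)$ is admissible for $\capa(O_R)$. Its gradient is $R^{-1}\chi'\,H\nabla\widetilde g$. Since $HCH=H$, the quantity $R\,\En(v)$ is the expression under the limit in \eqref{eq:hess}, with
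\[
 \Psi=\chi'(\widetilde g)^2\,\nabla\widetilde g\,\nabla\widetilde g^\top .
\]
Euler's identity gives $n\cdot\nabla\widetilde g(rn)=\widetilde g(n)$. Hence $R\,\En(v)\to\kappa(\widetilde g)\int_0^1\chi'(s)^2\,ds$. We can take $\widetilde g$ arbitrarily close to $g$ on $\Sph$, and $\int_0^1\chi'(s)^2\,ds$ arbitrarily close to $1$. Thus $\limsup R\capa(O_R)\le\kappa(g)$.

\textbf{Part 3}: We prove the lower bound in \eqref{eq:caplimit}. Consider a ray from $o$ with direction $\theta$ and length $\ell$. Suppose that its endpoint $p$ has a unique normal $n$, satisfies (B), and has $\rho(p)>0$. Using $s=\theta\cdot\nabla J$ as the variable of integration,
\[
 \mathcal R_{O_R}(\theta)=\int_{s_*}^{s_R}\frac{ds}{\rho\,r^{d-1}} .
\]
Here $s_*$ does not depend on $R$, and $s_R$ is the value of $s$ at the first exit from $O_R$. At that exit point $g(\nabla J)=R$, and the point tends to $p$ as $R\to\infty$. Hence $s_R/R\to(\theta\cdot n)/g(n)>0$ by Lemma~\ref{lem:steep}. The integrand tends to $1/(\rho(p)\ell^{d-1})$ as $s\to\infty$. Therefore
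\[
 \frac{R}{\mathcal R_{O_R}(\theta)}\ \longrightarrow\ g(n)\,\rho(p)\,\frac{\ell^{d-1}}{\theta\cdot n}.
\]
The map $\theta\mapsto p$ is bi-Lipschitz, and $d\sigma=\ell^{d-1}(\theta\cdot n)^{-1}d\theta$. Fatou's lemma in \eqref{eq:ray} gives $\liminf R\capa(O_R)\ge\kappa(g)$. This proves \eqref{eq:caplimit}.

\textbf{Part 4}: We prove (a). Replacing $g$ by $g/r$, we may take $r=1$. First let $g\in\mathcal G_+$. The set $\{g(\nabla J)\le R\}$ is compact and connected, because $\nabla J$ is a homeomorphism. Choose a regular $D_R$ that contains it and is contained in $O_{R+1}$. Write $\tau(R)$ for the exit time of $D_R$, and $c(R)=\capa(D_R)$. Then
\begin{equation}\label{eq:sandwich}
 R\,c(R)\to\kappa(g),\qquad\text{and}\qquad \{M_t^g\le R\}\subset\{\tau(R)>t\}\subset\{M_t^g<R+1\}.
\end{equation}
Lemma~\ref{lem:exp}, applied with $R=t-1$ and with $R=t$, gives $\PP_x(M_t^g\le t)\to e^{-\kappa(g)}$.

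For general $g\in\mathcal G$, put $g_\varepsilon=\max(g,\varepsilon|\cdot|)\in\mathcal G_+$. Then
\[
 \PP_x(M_t^{g_\varepsilon}\le t)\le\PP_x(M_t^g\le t)\le\PP_x(M_t^{g_\varepsilon}\le t)+\PP_x\bigl(M_t^{\varepsilon|\cdot|}>t\bigr).
\]
Let $t\to\infty$, and then $\varepsilon\downarrow0$.

\textbf{Part 5}: We prove (b). Let $\mathcal Z_t=t^{-1}\{Y_s:s\le t\}$. The nonempty compact subsets of a closed ball form a compact space. Thus (a), with $g=|\cdot|$, shows that $\mathcal Z_t$ is tight as $t\to\infty$. Let $\mathcal Z$ be a subsequential limit in law. It is almost surely connected and contains $0$. Let $\mathcal Z^*=\bigcup_{y\in\mathcal Z}[0,y]$ be its star hull.

For $g\in\mathcal G$, the functional $m_g(Q)=\max_Qg$ is continuous, and $m_g(\mathcal Z^*)=m_g(\mathcal Z)$. The Poisson void formula gives $\PP(m_g(\Sigma)\le r)=e^{-\kappa(g)/r}$. By (a), $m_g(\mathcal Z^*)$ and $m_g(\Sigma)$ have the same law. Applying this to $g=\max_ig_i/r_i$ shows that the joint laws agree for any finite family $g_1,\dots,g_j$.

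These functionals determine a compact set $Q$ that is star-shaped about $0$. Indeed, for $\theta\in\Sph$ and
\[
 g_k(y)=\bigl(y\cdot\theta-k\,|y-(y\cdot\theta)\theta|\bigr)_+,
\]
compactness gives $m_{g_k}(Q)\downarrow\max\{r\ge0:r\theta\in Q\}$. A countable subfamily of $\mathcal G$ that is dense for uniform convergence on $\Sph$ therefore also determines $Q$. A countable separating family of continuous functions generates the Borel $\sigma$-field of a Polish space. Hence $\mathcal Z^*$ has the law of $\Sigma$.

In particular, $\mathcal Z^*$ is almost surely a union of segments from $0$ in distinct directions, of which only finitely many exceed any given positive length. The tip of each segment belongs to $\mathcal Z$. If $\mathcal Z$ omitted an interior point of a segment, then the part of $\mathcal Z$ beyond that point would be a nonempty proper subset that is both open and closed in $\mathcal Z$. This contradicts connectedness. Thus $\mathcal Z=\mathcal Z^*$, and (b) follows.
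\end{proof}

\section{Proof of Theorem~\ref{thm:env}}\label{app:env}
\begin{proof}
Take $o=x$. We use $D_R$, $\tau(R)$ and $c(R)$ from \eqref{eq:sandwich}, with $g=|\cdot|$ in (a). Write $M_t=M_t^g$ and $\kappa=\kappa(g)>0$. Each $\tau(R)$ is almost surely finite, and $\tau(R)\to\infty$. By \eqref{eq:dynkin}, there is a constant $A'$ such that, for all large $R$,
\begin{equation}\label{eq:early}
 \PP_y(\tau(R)\le t)\le A't/R\qquad(y\in B,\ t>0).
\end{equation}
Let $\zeta^+(t)$ be the first visit to $B$ at or after time $t$, and let $\zeta^-(t)$ be the last visit at or before $t$. The time spent in $B$ up to $t$ is asymptotic to $\pi(B)t$, so
\begin{equation}\label{eq:return}
 \zeta^\pm(t)/t\to1\qquad\text{almost surely.}
\end{equation}
We use L\'evy's conditional Borel--Cantelli lemma: if $(\mathcal H_k)$ is a filtration, $E_k\in\mathcal H_{k+1}$, and $\sum_k\PP(E_k\mid\mathcal H_k)=\infty$ almost surely, then almost surely infinitely many $E_k$ occur. The filtration of $X$ is denoted by $(\mathcal F_t)$.

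\textbf{Part 1}: Suppose that $\int_1^\infty dt/\psi(t)<\infty$, so that $\sum_k2^k/\psi(2^k)<\infty$. By \eqref{eq:sandwich} and \eqref{eq:early}, the probabilities $\PP_x(M_{2^{k+1}}\ge\psi(2^k))$ are summable. Hence, almost surely, $|Y_t|<\psi(t)$ for all large $t$.

\textbf{Part 2}: Suppose that $\int_1^\infty dt/\psi(t)=\infty$. For $y\in B$ and $\tau=\tau(R)$, the Markov property, Lemma~\ref{lem:pot} and \eqref{eq:dynkin} give
\[
 \PP_y\bigl(\tau\le\zeta^+(t)\bigr)\ \ge\ \EE_yu(X_{t\wedge\tau})\ \ge\ t\,c(R)\,\bigl(1-A\,\EE_y\Delta_t-A\,\PP_y(\tau\le t)\bigr).
\]
By \eqref{eq:early}, there are $t_0$ and $\Lambda$ such that the right side is at least $\kappa t/(4R)$ whenever $y\in B$, $t\ge t_0$ and $R\ge\Lambda t$.

Define $S_0=0$ and $S_{k+1}=\zeta^+(S_k+2^k)$. By \eqref{eq:return}, $S_k/2^k\to1$ almost surely. Put $R_k=\max(\psi(2^{k+2}),\Lambda2^k)$. Let $E_k$ be the event that $X$ is outside $D_{R_k}$ at some time in $[S_k,S_{k+1}]$. For large $k$, the strong Markov property gives
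\[
 \PP_x(E_k\mid\mathcal F_{S_k})\ge\frac\kappa4\min\Bigl(\frac{2^k}{\psi(2^{k+2})},\frac1\Lambda\Bigr).
\]
The sum diverges, so infinitely many $E_k$ occur. Since $S_{k+1}\le2^{k+2}$ eventually, each late occurrence gives a time $s\ge S_k$ with $|Y_s|\ge\psi(s)$. This proves (a).

\textbf{Part 3}: We prove the lower bound in (b). Fix $\gamma>1$. Let $R_k=\gamma^k$ and $\tau_k=\tau(R_k)$. The martingale \eqref{eq:mart} for $D_{R_k}$ is nonnegative and starts at $1$, so it ever exceeds $k^\gamma$ with probability at most $k^{-\gamma}$. Hence, almost surely, for all large $k$ it is bounded by $k^\gamma$ at all times. Evaluate it at time $\zeta^-(\tau_k)$, when $u(X)=0$. By \eqref{eq:exponent} and \eqref{eq:return},
\[
 (1+o(1))\,c(R_k)\,\tau_k\le\gamma\log k .
\]
Equivalently,
\begin{equation}\label{eq:late}
 \tau_k\le(\gamma+o(1))\,\kappa^{-1}R_k\log\log R_k .
\end{equation}
For large $t$, choose $k$ with $R_{k-1}<M_t\le R_k$. Then $t<\tau_k\le(\gamma^2+o(1))\kappa^{-1}M_t\log\log M_t$. It follows that $\liminf_tM_t\log\log t/t\ge\kappa/\gamma^2$. Let $\gamma\downarrow1$ along a sequence.

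\textbf{Part 4}: We prove the upper bound in (b). Fix $\varepsilon>0$ and a compact set $Q$, with $B\subset Q\subset\Omega$ and $\pi(\Omega\setminus Q)<e^{-1}-e^{-1-\varepsilon}$. By Lemmas~\ref{lem:dich} and~\ref{lem:exp}, for all large $R$,
\[
 \inf_{y\in Q}\PP_y\bigl(\tau(R)>1/c(R),\ X_{1/c(R)}\in Q\bigr)\ge e^{-1-\varepsilon}.
\]
Iterating gives $\PP_y(\tau(R)>j/c(R))\ge e^{-(1+\varepsilon)j}$ for $y\in Q$ and every integer $j\ge1$. Now set
\[
 R_k=(k!)^4,\qquad \tau_k=\tau(R_k),\qquad S_k=\zeta^+(\tau_{k-1}),\qquad t_k=\frac1{c(R_k)}\Bigl\lfloor\frac{\log k}{1+\varepsilon}\Bigr\rfloor .
\]
By \eqref{eq:early} and the Borel--Cantelli lemma, $\tau_k>R_k/k^2=k^2R_{k-1}$ eventually. Since $\tau(R)\le\tau(R')$ for $R'\ge R+1$, the bound \eqref{eq:late} implies $\tau(R)=O(R\log\log R)$ almost surely. With \eqref{eq:return}, this gives $S_k=O(R_{k-1}\log k)$. Hence $S_k<\tau_k$ eventually.

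The event $E_k=\{\tau_k>S_k+t_k\}$ belongs to $\mathcal F_{S_{k+1}}$. For large $k$,
\[
 \PP_x(E_k\mid\mathcal F_{S_k})\ge k^{-1}\mathbf 1_{\{S_k<\tau_k\}} .
\]
Thus infinitely many $E_k$ occur, and for those $k$ we have $M_{t_k}<R_k+1$. Finally, $t_k\sim R_k\log k/((1+\varepsilon)\kappa)$ and $\log\log t_k\sim\log k$. Therefore $\liminf_tM_t\log\log t/t\le(1+\varepsilon)\kappa$. Let $\varepsilon\downarrow0$ along a sequence.
\end{proof}

\section{Proof of Corollary~\ref{cor:poly}}\label{app:poly}
\begin{proof}
Let $n_j=a_j/|a_j|$, and write $y=\nabla J(x)=\sum_{j=1}^Kn_j/\delta_j(x)$. The distance to the boundary is $\delta=\min_{i\le N}\delta_i=\min_{j\le K}\delta_j$.

\textbf{Part 1}: For fixed $z\in\Omega$ we have $y\cdot(x-z)=\sum_j(\delta_j(z)/\delta_j(x)-1)$. Hence there is a constant $A$ such that
\begin{equation}\label{eq:compare}
 |y|/K\le1/\delta(x)\le A(1+|y|).
\end{equation}
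Thus $J$ is steep, and Theorems~\ref{thm:feas}--\ref{thm:env} apply. The integral test in Theorem~\ref{thm:env}(a) is unchanged by constant factors, so \eqref{eq:compare} gives (b).

\textbf{Part 2}: Fix $c_1,\dots,c_N>0$, and let $V=\max_{i\le N}c_i/\delta_i$. We claim that, for each $i\le N$,
\begin{equation}\label{eq:facet}
 V(x)/|y|\to c_i/m_i\qquad\text{whenever }|y|\to\infty\text{ and }y/|y|\to n_i .
\end{equation}
By \eqref{eq:compare}, we may pass to a subsequence along which $x\to p$ and $1/(\delta_j(x)|y|)\to\mu_j\ge0$ for every $j$. Then $n_i=\sum_j\mu_jn_j$ and $\mu_j\delta_j(p)=0$. For every $q\in F_i$,
\[
 0\le\delta_i(p)=n_i\cdot(q-p)=\sum_j\mu_j\bigl(\delta_j(p)-\delta_j(q)\bigr)=-\sum_j\mu_j\delta_j(q)\le0 .
\]
So $\mu_j>0$ only if $\delta_j$ vanishes on $F_i$, that is, only if constraint $j$ defines $F_i$. These $m_i$ constraints all have $\delta_j=\delta_i$ and $n_j=n_i$. Each of them therefore has $\mu_j=1/m_i$, which proves \eqref{eq:facet}.

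\textbf{Part 3}: Fix $\varepsilon\in(0,1)$. For large $|y|$, the ratio $V/|y|$ lies between two positive constants, by \eqref{eq:compare}. If in addition $y/|y|$ is close enough to $n_i$, the ratio lies between $(1-\varepsilon)c_i/m_i$ and $(1+\varepsilon)c_i/m_i$, by \eqref{eq:facet}. Interpolating continuously on $\Sph$, we obtain $g_\pm\in\mathcal G_+$ and a constant $A_\varepsilon$ such that
\[
 g_-(y)-A_\varepsilon\le V(x)\le g_+(y)+A_\varepsilon\quad\text{on }\Omega,\qquad g_\pm(n_i)=(1\pm\varepsilon)\,c_i/m_i .
\]
Thus $\kappa(g_\pm)=(1\pm\varepsilon)\sum_ic_i\lambda_i$. Apply Theorem~\ref{thm:law}(a) to $g_\pm$, and let $\varepsilon\downarrow0$. This gives
\[
 \PP_x\Bigl(t\min_{s\le t}\delta_i(X_s)\ge c_i\text{ for all }i\le N\Bigr)=\PP_x\Bigl(\max_{s\le t}V(X_s)\le t\Bigr)\ \longrightarrow\ \prod_{i=1}^Ne^{-c_i\lambda_i},
\]
which is (a). For (c), take every $c_i=1$, so that $V=1/\delta$. Apply Theorem~\ref{thm:env}(b) to $g_\pm$, and let $\varepsilon\downarrow0$ along a sequence.
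\end{proof}

\end{document}
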